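# Many Stratifications for the Variance of One

Claude

*Autonomous unpublished manuscript*

Sortition selects a panel of $k$ out of $n$ agents at random, with equal probability for everyone. Benadè, Gölz, and Procaccia showed that one can stratify by a single partition, whose strata have size at least $n/k$, while raising the variance in the representation of every unknown group by a factor of at most $\frac{n-1}{n-k}$. Assuming $k\le n/2$, we obtain the same factor for any number $d$ of overlapping stratifications with strata of arbitrary sizes. In every outcome, every stratum receives its proportional share up to $O(\sqrt d)$ seats. More generally, for $k^{-1/4}\le\gamma\le1$, deviations of $O(\sqrt{d/\gamma})$ seats allow the smaller factor $1+\gamma\frac{k-1}{n-k}$. When $k\ge d/\gamma$, these deviations are optimal up to a constant in the worst case. The proof uses the recent solution of the Komlós problem. It establishes existence, with large constants, and does not give an efficient algorithm.

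## 1 INTRODUCTION

By how many features can a citizens' panel be stratified? Organizers would like their panel to mirror the population in gender, age, education, and region, all at once. They also care about groups that they cannot see, such as the people who will be persuaded by a particular argument. Equal selection probabilities represent these groups correctly on average. Whether they are represented correctly on a given panel is a question of variance.

For one feature, Benadè, Gölz, and Procaccia [3] give a reassuring answer. If all strata have size at least $n/k$, their rounding scheme gives each stratum its share up to two seats, and no group's variance exceeds $\frac{n-1}{n-k}$ times its variance under uniform sampling. For a national panel, this factor is almost exactly one.

Several features are harder. One could stratify by all their combinations, but the rounding errors of the many small cells then add up in each feature. One could insist on exact quotas, but with only two features this can multiply a group's variance by $n-1$ (Example 5.1). Finally, discrepancy theory offers methods that meet the quotas approximately, but the guarantees we know of lose a constant factor in variance. Our aim is to

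> meet the quotas of all features, up to an error that does not grow with the population, the panel, or the number of strata, at no greater cost in variance than a single stratification.

### 1.1 Our Approach and Results

Our main result (Theorem 4.4) achieves this aim. Let $k\le n/2$ and $k^{-1/4}\le\gamma\le1$. For any $d$ stratifications, there is an equal-probability lottery over panels of size exactly $k$ that always gives every stratum its share up to $O(\sqrt{d/\gamma})$ seats. The variance of every group is at most

$$1+\gamma\,\frac{k-1}{n-k}$$

times its variance under uniform sampling. For $\gamma=1$, this is the factor of [3]. For $\gamma<1$, it is smaller than theirs, even with a single stratification, at the price of looser quotas. We also bound the reduction in variance for groups that are predicted by the features (Corollary 4.6).

The trade-off is tight: for $k\ge d/\gamma$, there are instances in which this factor requires deviations of $\Omega(\sqrt{d/\gamma})$ seats (Proposition 5.2).

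The difficulty is the size of the permitted loss. Repeatedly halving the population in a balanced way can give a factor $1+\epsilon$ for any constant $\epsilon$. We need $\epsilon\approx k/n$, which tends to zero while the quotas stay equally tight. By duality, it suffices to control one weighted sum of variances at a time. We construct a norm in which the loss from halving is small, and then show that a deliberate correlation between two independent preliminary samples produces a gain that is large in the same norm.

### 1.2 Related Work

The factor $\frac{n-1}{n-k}$ says that a design is at least as accurate as sampling with replacement, a classical benchmark in statistics [10]. Chauvet and Ruiz-Gazen [4] prove this property for ordered pivotal sampling. Listing the agents by stratum, this handles one stratification with arbitrary stratum sizes. For $d=1$ and $\gamma=1$, both their result and that of [3] have much better constants than ours.

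The cube method [7] and the rounding of Flanigan et al. [9] meet overlapping quotas approximately, without a comparable variance guarantee. De Azevedo and Gölz [6] sample maximum-entropy panels under overlapping quotas and evaluate the worst-case variance empirically.

Bansal [1] combines errors of $O(d)$ with concentration bounds that are within a constant factor of those for independent rounding. The Gram–Schmidt walk design [13] trades covariate balance, measured by second moments, against the largest eigenvalue of the covariance. Our lower bound uses a trace argument like theirs. The closest result we know of is due to Ercan [8, Theorem 1.6], who builds on the proof of the Komlós conjecture by Guo, Fang, and Lu [11]. In our terms, and with repeated agents permitted, it gives errors of $O(\sqrt d)$ and a variance of at most $5.569$ times that of sampling with replacement. We replace this constant by one and sample without replacement. Ercan also proves an $\epsilon^{-1/2}$ trade-off for signings in Gaussian convex order, which is akin to our Lemma 3.3.

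Several of our tools are borrowed. These include rounding bit by bit [15], walks with nearly isotropic steps [1], repeated halving [2], and the minimax passage from signings to distributions [5]. The truncation in Appendix A.2 is modeled on Haagerup and Musat's proof of noncommutative Khintchine inequalities [12]. The new part of the argument is Section 4.

## 2 PRELIMINARIES

Let $N=[n]$ be the population, let $1\le k\le n/2$, and set $p:=k/n$. We identify a sampling algorithm with the distribution of the indicator vector $X\in\{0,1\}^N$ of its panel. It is *fair* if the panel always has size $k$ and $\mathbb EX=p\mathbf 1$. For $M\subseteq N$, let $A_M:=\langle\mathbf 1_M,X\rangle$. Let $U_M$ be the same quantity under uniform sampling, whose covariance matrix is

$$\Sigma_U=p(1-p)\,\frac n{n-1}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big).$$

A *stratification* is a partition of $N$. Given $d$ stratifications, let $N_1,\dots,N_\ell$ list all their strata. An algorithm has *slack* $s$ if $|A_{N_i}-p|N_i||\le s$ for all $i$ in every outcome.

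We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\preceq$ for the semidefinite order. The matrix $\operatorname{off}F$ is $F$ with its diagonal set to zero, and $\Pi_T$ is the coordinate projection onto a set $T$. The letter $C$ denotes positive absolute constants that may change between occurrences. Bounds on random vectors hold in every outcome.

A matrix is *normalized* if its columns have length at most one. The incidence matrix of the strata, divided by $\sqrt d$, is normalized. We use the following theorem, with $\kappa:=3\sqrt{2\pi}$; see [14] for an elementary proof with a larger constant.

**THEOREM 2.1 (Guo, Fang, and Lu [11]).** *For every normalized real matrix $V$, there is a vector $\sigma$ with entries $\pm1$ such that $\|V\sigma\|_\infty\le\kappa$.*

If $X$ is fair, then $\operatorname{Cov}X$ has diagonal $p(1-p)$ and annihilates $\mathbf 1$. Since $\frac{n-1}n\big(1+\frac{\gamma k}{n-k}\big)\le1+\gamma\frac{k-1}{n-k}$ for $\gamma\in[0,1]$, we have

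$$\operatorname{off}\operatorname{Cov}X\preceq\gamma p^2I\quad\Longrightarrow\quad\operatorname{Cov}X\preceq\Big(1+\gamma\frac{k-1}{n-k}\Big)\Sigma_U.\tag{1}$$

We also use the minimax theorem in the following form. Let $\mathcal L$ be a compact convex set of distributions, and let $G$ be an affine map from $\mathcal L$ to the symmetric matrices. If for every $W\succeq0$ some member satisfies $\langle W,G\rangle\le b\operatorname{tr}W$, then some member satisfies $G\preceq bI$. Covariance is affine on distributions with a common mean.

## 3 WARMING UP WITH LARGE PANELS

We first treat panels that contain a constant fraction of the population. Theorem 2.1 does not depend on the choice of basis, and we exploit this twice.

**LEMMA 3.1.** *Let $\mathcal L$ be a compact convex set of distributions on a finite set of vectors, all with the same mean. Suppose that, for every normalized $V$, some member satisfies $\|V(X-\mathbb EX)\|_\infty\le R$. Then, for all normalized $V,V'$, some member satisfies both $\|V(X-\mathbb EX)\|_\infty\le\sqrt2R$ and $\operatorname{Cov}(V'X)\preceq2R^2I$.*

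PROOF. Given $W\succeq0$, let the rows of $B$ be an orthonormal eigenbasis of $W$. Apply the hypothesis to the matrix obtained by stacking $V/\sqrt2$ and $BV'/\sqrt2$. The resulting distribution satisfies the first bound and $\langle W,\operatorname{Cov}(V'X)\rangle\le2R^2\operatorname{tr}W$. Now apply minimax to the members of $\mathcal L$ that satisfy the first bound. $\square$

**LEMMA 3.2.** *Let $\Sigma\succeq0$ and $\Phi\Sigma\Phi^\top\preceq I$. There is a finitely supported random vector $\zeta$ in the range of $\Sigma$ with $\mathbb E\zeta=0$, $\operatorname{Cov}\zeta=\Sigma$, and $\|\Phi\zeta\|_\infty\le\kappa$.*

PROOF. Let $\Sigma$ be $r\times r$, and let $\mathcal S$ be the compact set of all $\xi$ with $\|\xi\|^2=r$ and $\|\Phi\Sigma^{1/2}\xi\|_\infty\le\kappa$. Take any symmetric matrix $B$, with orthonormal eigenbasis $(o_j)$. The vectors $\Phi\Sigma^{1/2}o_j$ have length at most one, so Theorem 2.1 gives signs with $\xi=\sum_j\sigma_jo_j\in\mathcal S$. This vector satisfies $\xi^\top B\xi=\operatorname{tr}B$.

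Hence, no hyperplane strictly separates $I$ from $\{\xi\xi^\top:\xi\in\mathcal S\}$, and $I$ is a finite convex combination of these matrices. Draw $\xi$ accordingly, multiply it by a fair sign, and set $\zeta=\Sigma^{1/2}\xi$. $\square$

A random walk with such steps gives our basic rounding procedure. The proof is in Appendix A.1.

**LEMMA 3.3.** *Let $0<\epsilon\le1$ and $|T|\ge C\epsilon^{-3}$, and let $w\in[\frac18,\frac78]^T$ have an integer sum. For every normalized $V$, there is a random $X\in\{0,1\}^T$ that always has the same sum as $w$ and satisfies*

$$\mathbb EX=w,\qquad\|V(X-w)\|_\infty\le C/\sqrt\epsilon,\qquad\operatorname{off}\operatorname{Cov}X\preceq\epsilon I.$$

For $p\ge\frac18$ and $n\ge C\gamma^{-3}$, taking $w=p\mathbf 1$ and $\epsilon=\gamma/64$ gives the premise of (1) with slack $C\sqrt{d/\gamma}$. For small $p$, we would need $\epsilon=\gamma p^2$, and the slack would grow with the population.

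## 4 MAIN RESULT: THE VARIANCE OF OVERLAPPING STRATIFICATION

We begin by showing that repeated halving incurs only a small loss in a suitable norm. We then cancel this loss.

### 4.1 Thinning

Fix $\gamma\in(0,1]$. For an $n\times n$ matrix $F$, let $\|F\|_\star$ be the least $\delta$ such that

- $\|F\|\le\delta p$,
- every row and column has length at most $\delta\sqrt\gamma\,p^{3/2}$, and
- every entry has absolute value at most $\delta\gamma p^2$.

Call a symmetric matrix *$\delta$-tame* if it satisfies these conditions with the first one weakened to $F\preceq\delta pI$. Tameness parameters add under sums and scale under nonnegative multiples.

Given $W\succeq0$, define

$$\nu:=\max_{\|F\|_\star\le1}\langle W,F\rangle,\qquad\tau:=\gamma p^2\operatorname{tr}W.$$

**LEMMA 4.1.**

*(a) If $F$ is $\delta$-tame, then $\langle W,F\rangle\le2\delta\nu$.*

*(b) For any $F$ and any orthogonal projection $P$, $|\langle W,FP\rangle|\le\|F\|_\star\sqrt{\nu\,p\langle W,P\rangle}$.*

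PROOF. (a) Let $G$ be the positive part of $-F-\delta pI$. The scalar inequality

$$(t-b)_+\le t^2/(4b)\qquad(b>0)\tag{2}$$

gives $0\preceq G\preceq F^2/(4\delta p)$. Hence the diagonal entries of $G$, and so all its entries, are at most $\delta\gamma p^2/4$ in absolute value. The matrix $F+G$ arises from $F$ by replacing each eigenvalue $\lambda$ by $\max(\lambda,-\delta p)$. Thus $\|F+G\|\le\delta p$ and $(F+G)^2\preceq F^2$, and the latter bounds the rows. It follows that $\|F+G\|_\star\le2\delta$. Since $G\succeq0$, we get $\langle W,F\rangle\le\langle W,F+G\rangle\le2\delta\nu$.

(b) Assume $\|F\|_\star=1$. The matrix $G=FF^\top/p$ satisfies $0\preceq G\preceq pI$ and $G_{xx}\le\gamma p^2$, which together imply $\|G\|_\star\le1$. By Cauchy–Schwarz, $\langle W,FP\rangle^2\le\langle W,G\rangle\cdot p\langle W,P\rangle$. $\square$

The next lemma explains the choice of norm: it captures what remains of a rounding error after averaging over a random set.

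**LEMMA 4.2.** *Let $\rho\ge p$ and $0<\epsilon\le\gamma$. Let $T$ be a random set with $\mathbb P[x\in T]\le\rho$ and $\mathbb P[x,y\in T]\le2\rho^2$ for $x\ne y$. Let $Z$ be a random symmetric matrix that has zero diagonal, vanishes outside $T\times T$, and satisfies $-I\preceq Z\preceq\epsilon I$. Then $(p/\rho)^2\,\mathbb EZ$ is $2\sqrt{\epsilon/\gamma}$-tame.*

PROOF. The matrix $K=\epsilon\Pi_T-Z$ satisfies $0\preceq K\preceq2I$. Therefore, $|Z_{xy}|\le\epsilon$ and $\sum_yZ_{xy}^2\le(K^2)_{xx}\le2\epsilon\,\mathbf 1[x\in T]$. Let $F=(p/\rho)^2\,\mathbb EZ$. Then $F\preceq\epsilon pI$ and $|F_{xy}|\le2\epsilon p^2$. By Cauchy–Schwarz,

$$\sum_yF_{xy}^2\le(p/\rho)^4\cdot2\rho^2\cdot\mathbb E\sum_yZ_{xy}^2\le4\epsilon p^3.\qquad\square$$

**LEMMA 4.3.** *Let $p\le\frac18$, $m\in\{k,2k\}$, $\rho=m/n$, $0<\delta\le\frac1{20}$, and $k\ge C(\delta^2\gamma)^{-3}$. For all normalized $V,V'$, there is a random set $T$ of size $m$ such that*

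*(i) $\mathbb P[x\in T]=\rho$, and $\mathbb P[x,y\in T]\le2\rho^2$ for $x\ne y$;*

*(ii) $\operatorname{Cov}\mathbf 1_T\preceq2\rho I$, and $\operatorname{off}\operatorname{Cov}\mathbf 1_T$ is $C\delta$-tame;*

*(iii) $\|V(\mathbf 1_T-\rho\mathbf 1)\|_\infty\le C/(\delta\sqrt\gamma)$, and $\operatorname{Cov}(V'\mathbf 1_T)\preceq\frac C{\delta^2\gamma}I$.*

PROOF. Conditions (i) and (ii) define a compact convex set of distributions. By Lemma 3.1, we may therefore omit the second half of (iii).

Let $J$ be the largest integer with $2^Jm\le n$. Set $m_J=n$, and $m_j=2^jm$ for $0\le j<J$. Write

$$\rho_j=\frac{m_j}n,\qquad r_j=\frac{m_j}{m_{j+1}}\in\Big(\frac14,\frac12\Big],\qquad\epsilon_j=\delta^2\gamma\,2^{-j/3}.$$

Starting from $T_J=N$, obtain $T_j\subseteq T_{j+1}$ by applying Lemma 3.3 to the constant vector $r_j$ on $T_{j+1}$, with parameter $\epsilon_j$. The size condition holds because $m_{j+1}\ge2^jk$. For $T:=T_0$,

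$$\mathbf 1_T-\rho\mathbf 1=\sum_{j<J}2^{-j}\big(\mathbf 1_{T_j}-r_j\mathbf 1_{T_{j+1}}\big)$$

is a sum of martingale differences. Summing the errors $C\,2^{-j}/\sqrt{\epsilon_j}$ gives the first half of (iii).

Let $Z_j=\operatorname{off}\operatorname{Cov}(\mathbf 1_{T_j}\mid T_{j+1})$. It satisfies $-I\preceq Z_j\preceq\epsilon_j\Pi_{T_{j+1}}$, so its entries are at most $\epsilon_j$ in absolute value. Two agents of $T_{j+1}$ thus both survive with probability at most $r_j^2+\epsilon_j\le r_j^2(1+16\epsilon_j)$. Since $\sum_j\epsilon_j\le5\delta^2$, we get $\mathbb P[x,y\in T_j]\le2\rho_j^2$ for every $j$. This proves (i).

Finally, $\operatorname{off}\operatorname{Cov}\mathbf 1_T=\sum_j4^{-j}\mathbb EZ_j$, and $\rho_{j+1}\le2^{j+2}\rho$. Hence $\operatorname{off}\operatorname{Cov}\mathbf 1_T\preceq8\delta^2\rho I$, which gives the first half of (ii). Moreover, $4^{-j}\le64(p/\rho_{j+1})^2$. By Lemma 4.2, the $j$th summand is $128\,\delta\,2^{-j/6}$-tame, and these parameters sum to $C\delta$. $\square$

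### 4.2 Variance Upper Bound

We can now state our main result.

**THEOREM 4.4.** *There is an absolute constant $C_0$ with the following property. Let $1\le k\le n/2$ and $k^{-1/4}\le\gamma\le1$. For any $d$ stratifications of $N$, there is a fair algorithm with slack $C_0\sqrt{d/\gamma}$ such that, for all $M\subseteq N$,*

$$\operatorname{Var}(A_M)\le\Big(1+\gamma\,\frac{k-1}{n-k}\Big)\operatorname{Var}(U_M).$$

*More generally, for every normalized $V$ with columns indexed by $N$, there is a fair $X$ with*

$$\|V(X-p\mathbf 1)\|_\infty\le\frac{C_0}{\sqrt\gamma}\qquad\text{and}\qquad\operatorname{Cov}X\preceq\Big(1+\gamma\,\frac{k-1}{n-k}\Big)\Sigma_U.$$

The proof constructs two lotteries. The first gains on the directions that the quotas constrain, and the second gains on the remaining directions. For each $W$, one of the two gains covers the loss.

PROOF. The first statement follows from the second by taking $V$ to be the incidence matrix of the strata, divided by $\sqrt d$.

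Let $\alpha\le1/400$ be a positive absolute constant, to be chosen at the end. The constants $C$ below do not depend on it. If $k$ is below a threshold depending only on $\alpha$, uniform sampling suffices, because $\|V(X-p\mathbf 1)\|_\infty\le2k$. Since $\gamma^{-3}\le k^{3/4}$, we may thus assume $k\ge C(\alpha^4\gamma)^{-3}$. This implies all size conditions below. By Section 3, we may also assume $p\le\frac18$. After appending a row of ones to $V$ and dividing by $\sqrt2$, we may assume that $\mathbf 1^\top/\sqrt2$ is a row of $V$.

Call $X$ *admissible* if it is fair and $\|V(X-p\mathbf 1)\|_\infty\le C/(\alpha^2\sqrt\gamma)$, for a sufficiently large fixed $C$. The admissible distributions form a compact convex set. By (1) and minimax, it suffices to fix $W\succeq0$ and find an admissible $X$ with

$$\operatorname{cost}(X):=\langle W,\operatorname{off}\operatorname{Cov}X\rangle\le\tau.\tag{3}$$

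Let $P$ be the spectral projection of $V^\top V$ for the eigenvalues above $1/(\alpha^2\gamma p)$. Set $P^\perp=I-P$ and $\mu:=p\langle W,P\rangle$. Since $P\preceq\alpha^2\gamma p\,V^\top V$,

$$P_{xx}\le\alpha^2\gamma p\qquad\text{and}\qquad\|VP^\perp\|^2\le1/(\alpha^2\gamma p).\tag{4}$$

*The first lottery.* Apply Lemma 4.3 with $m=k$, $\delta=\sqrt\alpha$, and $V'=P/(\alpha\sqrt{\gamma p})$, which is normalized by (4). The resulting indicator $X_1$ is admissible. Its covariance $\Sigma_1$ satisfies $\Sigma_1\preceq2pI$ and $P\Sigma_1P\preceq C\alpha pI$. Hence $\|\Sigma_1P\|\le C\sqrt\alpha\,p$, and

$$\Sigma_1\preceq P^\perp\Sigma_1P^\perp+C\sqrt\alpha\,pI\preceq p(1-p)P^\perp+C\sqrt\alpha\,pI.$$

The second step uses the tameness of $\operatorname{off}\Sigma_1$. Rearranging gives

$$\operatorname{off}\Sigma_1+p(1-p)P\preceq C\sqrt\alpha\,pI.$$

By (4), the rows of $pP$ have length at most $\alpha\sqrt\gamma\,p^{3/2}$, and its entries are at most $\alpha^2\gamma p^2$ in absolute value. So the left-hand side is $C\sqrt\alpha$-tame, and Lemma 4.1(a) yields

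$$\operatorname{cost}(X_1)\le-\mu/2+C\sqrt\alpha\,\nu.\tag{5}$$

*The second lottery.* Draw independent copies $S$ and $T$ of the set from Lemma 4.3, with $m=2k$ and $\delta=\alpha$. We will give weight $\frac14$ to each membership, perturb these weights, and round.

We first identify perturbations that respect the quotas. Set $\Lambda=1/(\alpha^4\gamma)$. Let $D_T$ be the orthogonal projection onto the vectors that are supported on $T$ and sum to zero. Let $Q_T$ project onto the span of those eigenvectors of $D_TV^\top VD_T$ that lie in the range of $D_T$ and have eigenvalue at most $\Lambda$. With $R_T:=\Pi_T-Q_T$, we have

$$\|VQ_T\|^2\le\Lambda\qquad\text{and}\qquad\|R_Tu\|^2\le\frac8\Lambda\|V\Pi_Tu\|^2\quad\text{for all }u.\tag{6}$$

To verify the second bound, let $u$ be supported on $T$ and have sum $t$. Then $|t|\le\sqrt2\|Vu\|$ and $\|VD_Tu\|\le\|Vu\|+|t|$. As $2k\ge\Lambda$,

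$$\|R_Tu\|^2=\frac{t^2}{2k}+\|(D_T-Q_T)u\|^2\le\frac{t^2+\|VD_Tu\|^2}\Lambda\le\frac8\Lambda\|Vu\|^2.$$

Define $Q_S$ and $R_S$ in the same way.

Next, choose $H$ with $\|H\|_\star\le1$ and $\langle W,H\rangle=\nu$. Set

$$h=\frac H{4p^2},\qquad g=\Pi_Sh\Pi_T,$$

so that $\mathbb Eg=H$. Let $\tilde g$ be $g$ with every singular value above $L:=40$ lowered to $L$, and let $G=Q_S\tilde gQ_T$. The following claim, proved in Appendix A.2, says that truncating and projecting preserve much of the value of $H$.

**CLAIM 4.5.** $\langle W,\operatorname{off}\mathbb EG\rangle\ge\nu/2-C(\alpha\nu+\sqrt{\nu\mu}+\tau)$.

Given $S$ and $T$, let

$$\Sigma=Q_S+Q_T-(G+G^\top)/L.$$

Since $|u^\top Gu|\le L\|Q_Su\|\|Q_Tu\|$, we have $0\preceq\Sigma\preceq2(Q_S+Q_T)$. In particular, $\Sigma\preceq4I$ and $V\Sigma V^\top\preceq4\Lambda I$. Apply Lemma 3.2, with $\Phi$ obtained by stacking $I/\sqrt8$ and $V/\sqrt{8\Lambda}$. This gives a mean-zero vector $\zeta$ with covariance $\Sigma$ that is supported on $S\cup T$, sums to zero, and satisfies $\|\zeta\|_\infty\le3\kappa$ and $\|V\zeta\|_\infty\le3\kappa\sqrt\Lambda$.

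With $c=1/(24\kappa)$, set

$$w=\tfrac14(\mathbf 1_S+\mathbf 1_T)+c\zeta.$$

This vector has mean $p\mathbf 1$ and sum $k$, and its entries on $S\cup T$ lie in $[\frac18,\frac58]$. Round it on $S\cup T$ by Lemma 3.3 with $\epsilon=\alpha^2\gamma$, and call the result $X_2$. Adding the errors of the three stages shows that $X_2$ is admissible. By the law of total covariance,

$$\operatorname{Cov}X_2=\tfrac18\operatorname{Cov}\mathbf 1_T+2c^2\,\mathbb EQ_T+\mathbb E\operatorname{Cov}(X_2\mid S,T,\zeta)-\frac{c^2}L\,\mathbb E(G+G^\top).$$

The off-diagonal parts of the first three terms are $C\alpha$-tame:

- For the first, this is Lemma 4.3(ii).
- For the second, (6) gives $-I\preceq\operatorname{off}Q_T\preceq(8/\Lambda)I\preceq\alpha^2\gamma I$. Apply Lemma 4.2 with $\rho=2p$.
- For the third, apply Lemma 4.2 to $S\cup T$ with $\rho=4p$. Two given agents lie in this set with probability at most $24p^2$.

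By Lemma 4.1(a) and Claim 4.5, with $c_0=c^2/L$,

$$\operatorname{cost}(X_2)\le-c_0\nu+C(\alpha\nu+\sqrt{\nu\mu}+\tau).$$

Use $C\sqrt{\nu\mu}\le c_0\nu/4+C^2\mu/c_0$. For all sufficiently small $\alpha$, we obtain

$$\operatorname{cost}(X_2)\le-c_0\nu/2+C_1(\mu+\tau),\tag{7}$$

where $C_1$ does not depend on $\alpha$.

*Choosing between the lotteries.* If $c_0\nu/2\ge C_1(\mu+\tau)$, then $X_2$ satisfies (3) by (7). Otherwise, $\nu<2C_1(\mu+\tau)/c_0$, and (5) gives

$$\operatorname{cost}(X_1)\le-\mu/2+C\sqrt\alpha\,(\mu+\tau).$$

Fix $\alpha$ small enough that (7) holds and that the last coefficient $C\sqrt\alpha$ is at most $\frac12$. Then $X_1$ satisfies (3). $\square$

The theorem says that quotas do almost no harm. They also help any group whose membership can be predicted by adding up the effects of the features.

**COROLLARY 4.6.** *In Theorem 4.4, after multiplying the slack by $\sqrt2$, the algorithm can also be required to satisfy, for all $M\subseteq N$, $\beta_0\in\mathbb R$, and $\beta\in\mathbb R^\ell$,*

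$$\sqrt{\operatorname{Var}(A_M)}\le\sqrt p\,\Big\|\mathbf 1_M-\beta_0\mathbf 1-\sum_i\beta_i\mathbf 1_{N_i}\Big\|+C_0\sqrt{2d/\gamma}\,\|\beta\|.$$

PROOF. Apply Lemma 3.1 to the fair distributions that satisfy the covariance bound of the theorem, with $V=V'$ the scaled incidence matrix. This gives $\operatorname{Var}(\sum_i\beta_iA_{N_i})\le2C_0^2(d/\gamma)\|\beta\|^2$. Moreover, $\operatorname{Cov}X\preceq\frac{n-1}{n-k}\Sigma_U\preceq pI$, and the panel size is constant. The claim follows from the triangle inequality for standard deviations. $\square$

## 5 LIMITS OF ALL SAMPLING ALGORITHMS

Could a different algorithm manage with tighter quotas? Exact quotas are already too much to ask for two features.

*Example 5.1.* Place $n=2k\ge4$ agents on a cycle, and let the two stratifications be the two ways of pairing neighbors. Each stratum is entitled to exactly one seat. With slack below one, the panel must consist of all even agents or of all odd agents, and fairness makes these equally likely. If $M$ is the set of even agents, then $\operatorname{Var}(A_M)=k^2/4=(n-1)\operatorname{Var}(U_M)$.

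The next proposition, proved in Appendix A.3, quantifies the cost of any given slack.

**PROPOSITION 5.2.** *Let $d\ge1$, $s>0$, and $k\ge16s^2$. For every sufficiently large power of two $n$, there are $d$ stratifications such that every fair algorithm with slack $s$ satisfies, for some $M\subseteq N$ of size $n/2$,*

$$\operatorname{Var}(A_M)\ge\Big(1+\frac d{128s^2}\cdot\frac k{n-k}\Big)\operatorname{Var}(U_M).$$

If $k\ge d/\gamma$, the proposition applies to every $s<\sqrt{d/(128\gamma)}$ and rules out the factor $1+\gamma\frac{k-1}{n-k}$. In this range, the slack in Theorem 4.4 is therefore optimal up to an absolute constant.

## 6 DISCUSSION

We have shown that the variance guarantee for one stratification extends to many, and we have determined the order of the slack that this requires in the range above. Three questions remain.

*Practical constants.* Our constant $C_0$ is far too large to constrain panels of realistic size. The lottery can be found by a semidefinite program with one variable per panel, but we give no polynomial-time method. Is there a simple algorithm with the same variance guarantee and a slack of a few seats for a few features?

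*The end of the trade-off.* We use the assumption $\gamma\ge k^{-1/4}$ only to meet the size conditions of the rounding steps. How far down does the slack $O(\sqrt{d/\gamma})$ remain sufficient?

*Pools of volunteers.* Real panels are drawn from volunteers, whose selection probabilities must be unequal to correct for self-selection [9]. Does the theorem extend to arbitrary prescribed probabilities, with sampling with replacement as the benchmark?

## A OMITTED PROOFS

### A.1 Proof of Lemma 3.3

The first two steps apply to any $w\in[0,1]^T$ and do not preserve the sum.

*Step 1: Losing a constant factor.* We construct $X\in\{0,1\}^T$ with

$$\mathbb EX=w,\qquad\|V(X-w)\|_\infty\le\sqrt2\kappa,\qquad\operatorname{Cov}X\preceq2\kappa^2\operatorname{diag}\big(w_x(1-w_x)\big).$$

On any subset of the coordinates, Theorem 2.1 and a fair global sign give mean-zero signs $\sigma$ with $\|V\sigma\|_\infty\le\kappa$. Lemma 3.1 with $V'=I$ then gives mean-zero signs with $\|V\sigma\|_\infty\le\sqrt2\kappa$ and $\operatorname{Cov}\sigma\preceq2\kappa^2I$.

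Suppose that the entries of $w$ are multiples of $2^{-b}$. For $j=b,\dots,1$, add $2^{-j}$ times such signs on the set $S_j$ of coordinates that are currently odd multiples of $2^{-j}$. The result $X$ has mean $w$ and error at most $\sqrt2\kappa$. Its covariance is at most $2\kappa^2\sum_j4^{-j}\mathbb E\Pi_{S_j}$, and

$$\sum_j4^{-j}\,\mathbb P[x\in S_j]=\operatorname{Var}(X_x)=w_x(1-w_x).$$

General $w$ follow by approximation, since the distributions on $\{0,1\}^T$ form a compact set.

*Step 2: Removing the factor.* Set $c=1/(\sqrt2\kappa)$, $\theta=1-c^2/32$, and $\Lambda_t=2+\theta^{t/2}/\epsilon$. We define a martingale starting at $w^0=w$.

At time $t$, let $\Delta=\operatorname{diag}(w^t_x(1-w^t_x))$. Let $Q$ be the spectral projection of $\Delta V^\top V\Delta$ for the eigenvalues at most $\Lambda_t$. Since $I-Q\preceq\Delta V^\top V\Delta/\Lambda_t$, we have $1-Q_{xx}\le1/\Lambda_t\le\frac12$. Apply Lemma 3.2 to $Q$, with $\Phi$ obtained by stacking $I/\sqrt2$ and $V\Delta/\sqrt{2\Lambda_t}$. Multiplying the result by $c$ gives a mean-zero vector $u$ with

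$$\operatorname{Cov}u=c^2Q,\qquad\|u\|_\infty\le1,\qquad\|V\Delta u\|_\infty\le\sqrt{\Lambda_t}.$$

Set $w^{t+1}=w^t+\Delta u$, which lies in $[0,1]^T$.

To measure progress, let $\phi(z)=\sqrt{z(1-z)}$ and $z=w^t_x$. The step multiplies $\phi(z)$ by $\sqrt{ab}$, where $a=1+(1-z)u_x$ and $b=1-zu_x$. These numbers lie in $[0,2]$ and differ by $u_x$, so

$$\sqrt{ab}=\frac{a+b}2-\frac{(\sqrt a-\sqrt b)^2}2\le1+\frac{(1-2z)u_x}2-\frac{u_x^2}{16}.$$

The conditional expectation of the right-hand side is at most $\theta$. Hence $\mathbb E\,w^t_x(1-w^t_x)\le\mathbb E\phi(w^t_x)\le\theta^t$.

The off-diagonal part of the step's conditional covariance is $c^2\Delta(\operatorname{off}Q)\Delta\preceq\Delta/\Lambda_t$. Its expectation is thus at most $\epsilon\theta^{t/2}I$. Stop at the first $t^*$ with $\theta^{t^*}\le\epsilon$ and finish with Step 1, which adds covariance at most $2\kappa^2\epsilon I$. Altogether, $\operatorname{off}\operatorname{Cov}X\preceq C\epsilon I$. Since $t^*\le C(1+\log(1/\epsilon))$, the total error is at most

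$$\sqrt2\kappa+\sum_{t<t^*}\sqrt{\Lambda_t}\le C/\sqrt\epsilon.$$

Rescaling $\epsilon$ gives $\operatorname{off}\operatorname{Cov}X\preceq\epsilon I$, with error at most $C/\sqrt\epsilon$.

*Step 3: Preserving the sum.* Append a row of ones to $V$ and rescale. Step 2 then bounds both the error in $V$ and the error in the sum by some $R=C/\sqrt\epsilon$.

Set aside a uniformly random set $B\subseteq T$ of size $r=\lceil8R\rceil$. Round the other coordinates by Step 2, let $\xi$ be their change, and let $e=\langle\mathbf 1,\xi\rangle$. Subtract $e/r$ from each coordinate in $B$. These coordinates remain in $[0,1]$ and now have an integer sum, so they form a convex combination of $0/1$ vectors with that sum. Draw one of these vectors accordingly, and let $\xi'$ be the total change on $B$.

The result $X=w+\xi+\xi'$ has the required sum. It has mean $w$ because $\mathbb E[e\mid B]=0$, and its error is at most $R+r$. For a unit vector $a$,

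$$\mathbb E\langle a,\xi\rangle^2\le\sum_xa_x^2w_x(1-w_x)+\epsilon\le\frac54,\qquad\mathbb E\langle a,\xi'\rangle^2\le r\,\mathbb E\|\Pi_Ba\|^2=\frac{r^2}{|T|}\le\epsilon^2.$$

The last inequality uses $|T|\ge C\epsilon^{-3}$. By Cauchy–Schwarz, $\operatorname{Var}\langle a,X\rangle\le\sum_xa_x^2w_x(1-w_x)+5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. $\square$

### A.2 Proof of Claim 4.5

Call $a$ a *spread vector* if $\|a\|\le p^{-1/2}$, and a *point vector at $x$* if $a=\pm e_x/(p\sqrt\gamma)$. Then $\|F\|_\star$ is the maximum of $a^\top Fb$ over all $a,b$ of these two kinds.

For a spread vector, set $\hat a=a$ and $\omega_a(S)=1$. For a point vector at $x$, set $\hat a=pa$ and $\omega_a(S)=\mathbf 1[x\in S]/p$. In both cases, $\mathbb E\omega_a(S)\le2$. Write

$$\mathbb E_{ab}[\,\cdot\,]:=\mathbb E[\omega_a(S)\,\omega_b(T)\,\cdot\,].$$

This is integration against a positive measure, so Cauchy–Schwarz applies to it. For any random matrix $F$ that vanishes outside $S\times T$, we have $a^\top(\mathbb EF)b=\mathbb E_{ab}[\hat a^\top F\hat b]$.

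*Moments of $g$.* We show that

$$\mathbb E_{ab}\|g\hat b\|^2\le80\qquad\text{and}\qquad\mathbb E_{ab}\|g^\top\hat a\|^2\le80.\tag{8}$$

By symmetry, it suffices to prove the first bound. The matrix $h$ has norm at most $1/p$, rows and columns of length at most $\sqrt{\gamma/p}$, and entries of absolute value at most $\gamma$. Let $\eta_z=\mathbb E[\omega_b(T)(h\Pi_T\hat b)_z^2]$. If $b$ is a point vector at $x$, then $\eta_z=2h_{zx}^2/\gamma$. If $b$ is spread, then $\operatorname{Cov}\mathbf 1_T\preceq4pI$ gives

$$\eta_z\le4p^2(hb)_z^2+4p\sum_xh_{zx}^2b_x^2.$$

In both cases, $\eta_z\le8$ and $p\sum_z\eta_z\le8$. By independence of $S$ and $T$,

$$\mathbb E_{ab}\|g\hat b\|^2=\sum_z\mathbb E\big[\omega_a(S)\mathbf 1[z\in S]\big]\,\eta_z.$$

By Lemma 4.3(i), the coefficient of $\eta_z$ is at most $8p$, except that it equals $2$ when $a$ is a point vector at $z$. The sum is thus at most $64+16$.

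*Moments of $R_S$ and $R_T$.* Call $a$ *free* if it is a point vector, or a spread vector with $Pa=0$. We show that

$$\mathbb E_{ab}\|R_S\hat a\|^2\le C\ \text{ always},\qquad\mathbb E_{ab}\|R_S\hat a\|^2\le C\alpha^2\ \text{ if $a$ is free}.\tag{9}$$

The same bounds hold for $R_T\hat b$ by symmetry. The weight $\omega_b(T)$ is independent of $S$ and contributes a factor of at most two. For a point vector, (6) gives $\|R_S\hat a\|^2\le8/(\Lambda\gamma)=8\alpha^4$. For a spread vector, $\mathbb E\|R_Sa\|^2\le\mathbb E\|\Pi_Sa\|^2\le2$. If moreover $Pa=0$, apply $\operatorname{Cov}\mathbf 1_S\preceq4pI$ to each row of $V$, and use (4) and (6):

$$\mathbb E\|R_Sa\|^2\le\frac8\Lambda\,\mathbb E\|V\Pi_Sa\|^2\le\frac8\Lambda\big(4p^2\|Va\|^2+4p\|a\|^2\big)\le64\alpha^2.$$

*The three errors.* We have $H-\mathbb EG=F_0+F_1+F_2$, where

$$F_0=\mathbb E[g-\tilde g],\qquad F_1=\mathbb E[R_S\tilde gQ_T],\qquad F_2=\mathbb E[\tilde gR_T].$$

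Applying (2) to the singular values of $g$, followed by Cauchy–Schwarz, gives

$$|\hat a^\top(g-\tilde g)\hat b|\le\frac{\|g^\top\hat a\|\,\|g\hat b\|}{4L}.$$

By (8), $\|F_0\|_\star\le20/L=\frac12$. Hence $\langle W,F_0\rangle\le\nu/2$.

For $F_1$, use $Q_T=\Pi_T-R_T$ and $\|\tilde g\hat b\|\le\|g\hat b\|$ to obtain

$$|\hat a^\top R_S\tilde gQ_T\hat b|\le\|R_S\hat a\|\,\big(\|g\hat b\|+L\|R_T\hat b\|\big).$$

By (8) and (9), $\|F_1\|_\star\le C$, and $|a^\top F_1b|\le C\alpha$ whenever $a$ is free. If $a$ is spread, then $P^\perp a$ is free. If $a$ is a point vector, then $P^\perp a=a-Pa$, where $a$ is free and $Pa/\alpha$ is spread by (4). It follows that $\|P^\perp F_1\|_\star\le C\alpha$. Together with Lemma 4.1(b), this gives

$$\langle W,F_1\rangle=\langle W,P^\perp F_1\rangle+\langle W,F_1^\top P\rangle\le C(\alpha\nu+\sqrt{\nu\mu}).$$

For $F_2$, we have $|\hat a^\top\tilde gR_T\hat b|\le\|g^\top\hat a\|\,\|R_T\hat b\|$. The same argument, applied to $F_2^\top$, gives $\|F_2\|_\star\le C$ and $\langle W,F_2\rangle\le C(\alpha\nu+\sqrt{\nu\mu})$.

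Since $\langle W,H\rangle=\nu$, we conclude that

$$\langle W,\mathbb EG\rangle\ge\nu/2-C(\alpha\nu+\sqrt{\nu\mu})\qquad\text{and}\qquad\|\mathbb EG\|_\star\le C.$$

The second bound shows that deleting the diagonal of $\mathbb EG$ changes its inner product with $W$ by at most $C\gamma p^2\operatorname{tr}W=C\tau$. $\square$

### A.3 Proof of Proposition 5.2

Let $q=2^j$ be the largest power of two that is at most $k/(8s^2)$. Then $q\ge2$ and $q>k/(16s^2)$. Let $N=\{0,1\}^b$, with $b>jd$ and $n=2^b\ge2k$. Choose $d$ disjoint blocks of $j$ coordinates. Each block stratifies $N$ into $q$ equal strata.

For nonempty $I\subseteq[b]$, let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ and $M_I=\{x:\chi_I(x)=1\}$. Then $|M_I|=n/2$, and $Y_I:=\langle\chi_I,X\rangle=2A_{M_I}-k$ has mean zero for every fair $X$. Under uniform sampling, $\mathbb EY_I^2=u:=k(n-k)/(n-1)\ge k/2$. By Parseval's identity, every panel satisfies

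$$\sum_{I\ne\emptyset}Y_I^2=nk-k^2=(n-1)u.$$

Now consider the $q-1$ nonempty sets $I$ inside one block. Again by Parseval's identity, the sum of their $Y_I^2$ is $q$ times the sum of the squared deviations of that block's strata. With slack $s$, this is at most $q^2s^2\le qk/8\le(q-1)u/2$.

Among the remaining $n-1-d(q-1)>0$ sets $I$, some set therefore satisfies

$$\frac{\operatorname{Var}(A_{M_I})}{\operatorname{Var}(U_{M_I})}=\frac{\mathbb EY_I^2}u\ge\frac{n-1-d(q-1)/2}{n-1-d(q-1)}\ge1+\frac{dq}{4n}\ge1+\frac d{128s^2}\cdot\frac k{n-k}.\qquad\square$$
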